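# Relaxation alone accelerates the modulus-based Jacobi iteration for horizontal nonlinear complementarity problems with a sectorial comparison matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxation is often added to modulus-based iterations to speed them up, but the available convergence theorems show no gain in order. We prove that such a gain exists. Consider a horizontal nonlinear complementarity problem with a componentwise Lipschitz nonlinearity. Suppose that, after a diagonal scaling, its comparison matrix has condition number $\kappa$ and numerical range in a sector of half-angle $\theta<\pi/2$. We construct one sequence of positive scalar relaxation parameters, depending only on $\theta$, with which the relaxed modulus-based Jacobi method reduces a weighted residual by a factor $\epsilon$ in $O(\kappa^p\log(1/\epsilon))$ iterations from any initial vector, where $p=p(\theta)<1$. No momentum, line search or objective function is used. In the worst case, bounded parameters need order $\kappa$ iterations, no scalar rule has an exponent below $2/3$, and the exponent must tend to $1$ as $\theta\to\pi/2$. Our value of $p$ is extremely close to $1$, so the result concerns the order of complexity and is not a practical tuning rule.

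**Keywords:** horizontal nonlinear complementarity problem; modulus-based method; relaxation; long steps; angle-bounded operator

## 1. Introduction

For $A,B\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, the horizontal nonlinear complementarity problem (HNCP) asks for $z,r\in\mathbb R^n$ with
$$Az+q+\phi(z,r)=Br,\qquad \min\{z,r\}=0. \tag{1.1}$$
Horizontal problems arise, for instance, in lubrication with cavitation [1]. The modulus-based matrix splitting (MMS) method of Bai [2] was extended to them by Mezzadri and Galligani [3, 4].

A relaxed MMS method multiplies each MMS correction by a parameter $\lambda^{(k)}$ [5, 6]. For the HNCP, Tian, Liu, Zheng and Lu [7] proved convergence when the parameters lie in a subinterval of $(0,2)$. They raised the question of how to choose them, and their experiments improved when the upper bound was ignored. Their error estimate, however, is best at $\lambda^{(k)}=1$, that is, without relaxation. This leaves a basic question open: can the choice of the scalars $\lambda^{(k)}$ change the order of the iteration count?

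For positive definite linear systems the answer is yes, by Young's Chebyshev steps [8]. For smooth convex minimization it is also yes, by Altschuler and Parrilo [9] and Grimmer, Shu and Wang [10]. The silver steps of [9] replace the condition number $\kappa$ by about $\kappa^{0.786}$. They extend to proximal gradient descent [11] and are optimal among predetermined steps [12]. These nonlinear results rest on inequalities between values of an objective function. A horizontal problem need not have one, even if $A$ and $B$ are symmetric $M$-matrices (Example 5.13).

For maps that are not gradients, the accelerated rates in [13, 14] use momentum and concern affine maps or local convergence. The global result in [15] uses momentum and separate access to a gradient part of the map. Extrapolation for complementarity problems has been studied in [16–18]. We know of no earlier global improvement in the exponent of $\kappa$ by positive scalar steps alone for a class of nonlinear maps without a potential.

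The contributions of this paper, all for the Jacobi splitting, are as follows.

- We show that a sector condition on the comparison matrix implies a three-point inequality for the nonlinear modulus residual (Lemma 3.5).
- Under that condition, we give an explicit parameter sequence, depending only on the angle $\theta$, with iteration count $O(\kappa^p\log(1/\epsilon))$ and $p(\theta)<1$ (Theorem 4.11). The gain $1-p$ that we obtain is very small.
- We show that unbounded parameters are necessary, and that no exponent below $1$ works for all angles (Section 5).

The three-point inequality is a weak form of angle-boundedness [19, 20]. Lemma 3.7 is an analogue of Brézis's regularizing estimate for gradient flows [21]. Nested long and short steps occur in [9, 10] and in telescopic projective integration [22].

We write $A=D_A-C_A$, where $D_A$ is the diagonal part of $A$, and $\langle A\rangle=|D_A|-|C_A|$. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. Absolute values, maxima and inequalities are entrywise, and $x^\pm=\max\{\pm x,0\}$.

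Section 2 states the method and the assumption. Section 3 analyzes short steps, and Section 4 constructs the parameters and proves the main theorem. Section 5 gives examples and lower bounds, and Section 6 concludes.

## 2. The relaxation method

Let $A$ and $B$ have positive diagonals. As in [4, 7], let $\phi(z,r)=(\phi_i(z_i,r_i))_{i=1}^n$ be differentiable for $z,r\ge0$, with
$$0\le \partial\phi_i/\partial z_i\le\psi_{z_i},\qquad 0\le \partial\phi_i/\partial r_i\le\psi_{r_i}.$$
Fix $\gamma>0$ and a positive diagonal matrix $\Omega=\operatorname{diag}(\omega_i)$. For $x\in\mathbb R^n$ put $z=2x^+/\gamma$ and $r=2\Omega x^-/\gamma$, and define
$$D=\tfrac12(D_A+D_B\Omega),\qquad F(x)=\tfrac\gamma2D^{-1}\big(Az-Br+q+\phi(z,r)\big),\qquad T(x)=x-F(x).$$
The zeros of $F$ correspond bijectively to the solutions of (1.1). The map $T$ is one MMS step with the Jacobi splittings $M_A=D_A$ and $M_B=D_B$. The following is Method 2.2 of [7] for these splittings and scalar parameters.

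**Method 2.1.** [7] **Relaxed modulus-based Jacobi iteration**

1) Choose $x^{(1)}\in\mathbb R^n$ and set $k=1$.
2) Stop if $F(x^{(k)})$ is small enough.
3) Compute $x^{(k+\frac12)}=T(x^{(k)})$.
4) Set $x^{(k+1)}=\lambda^{(k)}x^{(k+\frac12)}+(1-\lambda^{(k)})x^{(k)}$.
5) Increase $k$ by one and return to Step 2.

Write $D=\operatorname{diag}(d_i)$, and let $\Theta$ be the diagonal matrix with
$$\Theta_{ii}=\max\big\{|d_i-s|:\ s\in[a_{ii},a_{ii}+\psi_{z_i}]\cup[(b_{ii}-\psi_{r_i})\omega_i,\,b_{ii}\omega_i]\big\}.$$
The *comparison matrix of the problem* is
$$\mathcal A=D-\Theta-\max\{|C_A|,|C_B|\Omega\}.$$
Put $L=D^{-1}\mathcal A$ and $K=I-L\ge0$.

**Assumption 2.2.** *There are a positive diagonal matrix $W$ and numbers $\mu\ge0$ and $\theta\in[0,\pi/2)$ such that, for the inner product $\langle u,w\rangle=u^TWDw$ and all $u,w\in\mathbb R^n$,*
$$\langle Lu,u\rangle\ge\mu\|u\|^2,\qquad |\langle Lu,w\rangle-\langle Lw,u\rangle|\le\tan\theta\,\big(\langle Lu,u\rangle+\langle Lw,w\rangle\big).$$

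The second inequality says that the numerical range of $W\mathcal A$ lies in the sector $|\arg\zeta|\le\theta$. From now on, $\|\cdot\|$ is the norm of this inner product. When $\mu>0$, we call $\kappa=1/\mu\ge1$ the condition number.

**Remark 2.3.** For the Jacobi splitting, Case (I) of [7, Theorem 3.8] requires that $A$ be an $H_+$-matrix and that
$$|C_B|\Omega\le|C_A|,\qquad (b_{ii}-\psi_{r_i})\omega_i\ge a_{ii}+\psi_{z_i}\quad\text{for all } i. \tag{2.1}$$
Then $\Theta=D-D_A$ and $\mathcal A=\langle A\rangle$. For a nonsingular $M$-matrix $\mathcal A$, some positive diagonal $W$ makes $W\mathcal A+\mathcal A^TW$ positive definite [23, Chapter 6]. Thus every such problem satisfies Assumption 2.2 with some $\mu>0$ and $\theta<\pi/2$. If $W\langle A\rangle$ is symmetric, one can take $\theta=0$ and $\kappa=1/(1-\rho(K))$. The matrices $A$ of both test families in [7] can be symmetrized in this way.

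## 3. Convergence analysis

Assumption 2.2 is in force throughout Sections 3 and 4. We begin with the usual componentwise estimate.

**Lemma 3.4.** *For all $x,y$, we have $|T(x)-T(y)|\le K|x-y|$.*

*Proof.* We have $DT(x)=g(x)+C_Ax^+-C_B\Omega x^--\frac\gamma2q$, where $g_i$ is continuous and depends only on $x_i$. Its derivative is $d_i-a_{ii}-\partial_z\phi_i$ for $x_i>0$, and $d_i-(b_{ii}-\partial_r\phi_i)\omega_i$ for $x_i<0$. Hence $g_i$ is $\Theta_{ii}$-Lipschitz. Now use $|x^+-y^+|+|x^--y^-|=|x-y|$. □

Define
$$\beta=\lceil1+\tan\theta\rceil,\qquad \bar\lambda=\frac1{2\beta^2},\qquad G=\bar\lambda F,\qquad [x,y]=\langle G(x)-G(y),x-y\rangle.$$
The next lemma takes the place of an objective function.

**Lemma 3.5.** *For all $x,y,w$,*
$$[x,y]\ge\bar\lambda\mu\|x-y\|^2,\qquad [x,y]\ge\|G(x)-G(y)\|^2, \tag{3.1}$$
$$\langle G(x)-G(w),w-y\rangle\le\beta\big([x,y]+[y,w]+[w,x]\big). \tag{3.2}$$

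*Proof.* Put $\mathcal E(u)=\langle Lu,u\rangle$. Let $u=|x-y|$ and $M=\langle F(x)-F(y),x-y\rangle$. Lemma 3.4 gives
$$M\ge\mathcal E(u), \tag{3.3}$$
which proves the first inequality of (3.1).

The sector inequality, applied to $su$ and $w/s$ and optimized over $s>0$, and the Cauchy–Schwarz inequality for $\mathcal E$ give $|\langle Lu,w\rangle|\le\beta\sqrt{\mathcal E(u)\mathcal E(w)}$. Also $\mathcal E(w)\le\|w\|^2+\langle K|w|,|w|\rangle\le2\|w\|^2$. Taking $w=Lu$ yields $\|Lu\|^2\le2\beta^2\mathcal E(u)$. Since $\|T(x)-T(y)\|\le\|u-Lu\|$,
$$\|F(x)-F(y)\|^2=\|T(x)-T(y)\|^2-\|u\|^2+2M\le(2\beta^2-2)\mathcal E(u)+2M\le2\beta^2M.$$
This completes (3.1).

For (3.2), read indices modulo $3$. Let real numbers $m_t$ satisfy $m_1+m_2+m_3=0$, and put $\pi_t=\frac12(|m_t|+|m_{t+1}|-|m_{t+2}|)\ge0$. For all real $f_t$,
$$\sum_tf_tm_t\le\sum_t\pi_t|f_t-f_{t+1}|,\qquad \sum_t\pi_t|m_t|=\frac12\sum_tm_t^2. \tag{3.4}$$
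The identity follows by expansion. For the inequality, we may assume by cyclic symmetry that $|m_1|=|m_2|+|m_3|$. Then $\pi=(|m_2|,0,|m_3|)$, and the left side is $m_2(f_2-f_1)+m_3(f_3-f_1)$.

Given points $x^1,x^2,x^3$, put $u^t=|x^t-x^{t+1}|$. Apply (3.4) in each coordinate, with $m_t=x_i^t-x_i^{t+1}$ and $f_t=T_i(x^t)$. Since $\sum_tx_i^tm_t=\frac12\sum_tm_t^2$, Lemma 3.4 gives
$$\begin{aligned}\sum_t\langle F(x^t),x^t-x^{t+1}\rangle&\ge\frac12\sum_t\langle u^t+u^{t+1}-u^{t+2},Lu^t\rangle\\&=\frac12\sum_t\mathcal E(u^t)+\frac12\sum_t\big(\langle Lu^t,u^{t+1}\rangle-\langle Lu^{t+1},u^t\rangle\big)\\&\ge-\tan\theta\sum_t\mathcal E(u^t).\end{aligned}$$
For $(x^1,x^2,x^3)=(y,x,w)$, the left side is $M-\langle F(x)-F(w),w-y\rangle$. Applying (3.3) to the three pairs proves (3.2). □

Let $S=I-G$ be a *short step*, that is, a step of Method 2.1 with parameter $\bar\lambda$. Let $E(x)=\|G(x)\|^2$. By (3.1),
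$$\|Sx-Sy\|^2\le\|x-y\|^2-[x,y],\qquad \langle G(x),G(Sx)\rangle\ge E(Sx). \tag{3.5}$$
Thus $S$ is nonexpansive and $E(Sx)\le E(x)$. Set
$$c_1=2000\beta,\qquad c_2=1600c_1^6.$$

We next show that an orbit of $S$ cannot turn without losing speed. The constant is the same on every time scale.

**Lemma 3.6.** *Let $t\ge1$ be an integer and $\delta=E(x)-E(S^{c_1t}x)$. Then*
$$\|S^tx-x+tG(x)\|\le c_1t\sqrt\delta. \tag{3.6}$$
*Moreover, for some integer $s\in[t,4t]$,*
$$\|S^sx-x+sG(S^sx)\|\le c_1t\sqrt\delta. \tag{3.7}$$

*Proof.* Write $x_i=S^ix$, $v_i=G(x_i)$ and $E_i=\|v_i\|^2$. Put
$$\varrho(i,j)=E_0-\langle v_i,v_j\rangle=\tfrac12\big(\|v_i-v_j\|^2+(E_0-E_i)+(E_0-E_j)\big)\ge0.$$
This formula and (3.5) give
$$\varrho(i,k)\le2\varrho(i,j)+2\varrho(j,k),\qquad \tfrac12\varrho(i,i)\le\varrho(i,i+1)\le E_0-E_{i+1}. \tag{3.8}$$
For $i\le j$, $h\ge1$ and $m\ge0$, define
$$\begin{aligned}P(i,j)&=\sum_{i\le l<j}\varrho(l,j)=(j-i)E_0-\langle v_j,x_i-x_j\rangle,\\ Q_h(i)&=\sum_{i\le j,l<i+h}\varrho(j,l)=h^2E_0-\|x_i-x_{i+h}\|^2,\\ \Pi_h(m)&=\sum_{k=0}^mP((k-h)^+,k)=\sum_{0\le i<k\le m,\ k-i\le h}\varrho(i,k).\end{aligned}$$

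*Step 1: doubling the time scale.* By (3.5), $0\le[x_i,x_{i+h}]\le Q_h(i+1)-Q_h(i)$, so $Q_h$ is nondecreasing. Also $[x_0,x_k]\le P(0,k)$ and $\sum_{k<h}P(0,k)\le\frac12Q_h(0)$. Hence
$$\sum_{k=0}^m[x_{(k-h)^+},x_k]\le Q_h(m).$$
For $i\le j\le k$, (3.2) gives
$$P(i,k)-P(i,j)-P(j,k)=\langle v_k-v_j,x_j-x_i\rangle\le\beta\big([x_i,x_j]+[x_j,x_k]+[x_i,x_k]\big).$$
Take $i=(k-2h)^+$ and $j=(k-h)^+$, and sum over $k\le m$. As $Q_h\le Q_{2h}$, we obtain
$$\Pi_{2h}(m)\le2\Pi_h(m)+3\beta Q_{2h}(m). \tag{3.9}$$

*Step 2: the last term of (3.9).* Let $\ell\ge1$ be an integer, $m'=m+\ell+2h$ and $R_s=\sum_{j=0}^{m'-s}\varrho(j,j+s)$. Then $\Pi_h(m')=\sum_{s=1}^hR_s$. By (3.8), $R_s\le2R_{\lfloor s/2\rfloor}+2R_{\lceil s/2\rceil}$, so $\sum_{h<s<2h}R_s\le8\Pi_h(m')$. Also $\sum_{j<m'}\varrho(j,j)\le2R_1$. Each pair of indices lies in at most $2h$ windows of length $2h$. Therefore
$$\ell\,Q_{2h}(m)\le\sum_{i=m}^{m+\ell-1}Q_{2h}(i)\le2h\Big(2R_1+2\sum_{s=1}^{2h-1}R_s\Big)\le40h\,\Pi_h(m'). \tag{3.10}$$
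With (3.9), this gives
$$\frac{\Pi_{2h}(m)}{2h}\le\Big(1+\frac{60\beta h}{\ell}\Big)\frac{\Pi_h(m+\ell+2h)}h. \tag{3.11}$$

*Step 3: descending to scale one.* Let $H$ be the power of $2$ with $t\le H<2t$. Starting from $m=3H$, apply (3.11) successively with
$$h=2^{-i}H,\qquad \ell=\lceil60\beta H(3/4)^i\rceil,\qquad i=1,\dots,\log_2H.$$
The product of the factors is at most $\prod_{i\ge1}(1+(2/3)^i)<8$. The increments $\ell+2h$ add up to at most $183\beta H$. By (3.8),
$$\Pi_H(3H)\le8H\,\Pi_1(186\beta H)\le1488\beta H^2\delta.$$
Put $Q=Q_{2H}(0)$. By (3.10) with $m=0$ and $\ell=h=H$, we have $Q\le40\Pi_H(3H)$. Hence $\sqrt Q\le500\beta t\sqrt\delta$.

*Step 4: the two estimates.* Some $s\in[H,2H)$ has $P(0,s)\le Q/(2H)$. Let $\xi=x_0-x_s$. Then $\|\xi\|^2\le s^2E_0$ and $\langle v_0,\xi\rangle\ge\langle v_s,\xi\rangle$. So for both $v=v_0$ and $v=v_s$,
$$\|\xi-sv\|^2\le2s^2E_0-2s\langle v,\xi\rangle\le2sP(0,s)\le2Q.$$
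The case $v=v_s$ proves (3.7).

Let $\bar v$ be the mean of $v_0,\dots,v_{2H-1}$. Then $\sum_{i<2H}\|v_i-\bar v\|^2\le Q/(2H)$, so $\|x_0-x_j-j\bar v\|\le\sqrt Q$ for $j\le2H$. Taking $j=s$ gives $s\|v_0-\bar v\|\le(1+\sqrt2)\sqrt Q$. Taking $j=t\le s$ then gives $\|x_0-x_t-tv_0\|\le4\sqrt Q$, which proves (3.6). □

The next lemma shows that, after some short steps, a perturbation raises $E$ only to second order.

**Lemma 3.7.** *For all $x,y$ and all integers $t\ge1$,*
$$E(S^tx)\le E(y)+c_2\|x-y\|^2/t^2.$$

*Proof.* For any $u,w$ and $s>0$,
$$E(u)\le E(w)+s^{-2}\|u+sG(u)-w\|^2. \tag{3.12}$$
Indeed, put $g=G(u)-G(w)$ and $\xi=u+sG(u)-w$. Then $[u,w]\ge0$ gives $s\langle g,G(u)\rangle\le\|g\|\|\xi\|$, and $E(u)-E(w)=2\langle g,G(u)\rangle-\|g\|^2$.

Let $d=\|x-y\|$ and $f_k=E(S^kx)-E(y)$. For $g=G(Sx)-G(y)$, (3.1) gives $\|g\|^2\le\langle g,Sx-Sy\rangle-\langle g,G(y)\rangle$. Hence
$$f_1=2\langle g,G(y)\rangle+\|g\|^2\le2d\|g\|-\|g\|^2\le d^2.$$

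Let $k\ge0$ and $h\ge1$. Choose $s$ by (3.7) for the point $S^kx$ and the time $h$. Then (3.12), with $u=S^{k+s}x$ and $w=S^ky$, yields
$$f_{k+c_1h}\le f_{k+s}\le2d^2/h^2+2c_1^2(f_k-f_{k+c_1h}).$$
Equivalently,
$$f_{k+c_1h}-2d^2/h^2\le\vartheta\,(f_k-2d^2/h^2),\qquad\vartheta=\frac{2c_1^2}{1+2c_1^2}.$$
Note that $\vartheta^{5c_1^2}\le1/8$. Put $k_0=1$ and $k_j=k_{j-1}+5c_1^32^j$. Applying the last inequality $5c_1^2$ times with $h=2^j$ shows, by induction, that $f_{k_j}\le4^{1-j}d^2$. If $k_j\le t<k_{j+1}$, then $t\le20c_1^32^j$, and so $f_t\le f_{k_j}\le c_2d^2/t^2$. □

## 4. Selection strategy for relaxation parameters

The rule in [7] minimizes an estimate of the error after one step. We instead choose the parameters in blocks. By Lemma 3.6, one long step imitates many short steps, with an error controlled by the decrease of $E$. Lemma 3.7 lets subsequent steps repair that error. We carry out the repair with smaller blocks of the same kind, so that the savings multiply.

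Define
$$a=128c_2,\qquad b=a^5+2a^4,\qquad b_0=a^5+a^4+1,\qquad p=\frac{\log b_0}{\log b}<1,$$
$$n_l=a^{4l+1},\qquad \sigma_j=b^j-\sum_{l=1}^jn_lb^{j-l}=\frac{b^j+a^{4j+1}}{a+1}.$$
The $\sigma_j$ are integers. They satisfy $\sigma_j\ge b^j/(a+1)$, and $\sigma_j\le2b^j/a$ for $j\ge1$.

A power of a list will denote repetition. Define lists of relaxation parameters by
$$\mathcal B_0=(\bar\lambda),\qquad \mathcal B_j=\big(\bar\lambda\sigma_j,\ \mathcal B_0^{n_j},\ \mathcal B_1^{n_{j-1}},\ \dots,\ \mathcal B_{j-1}^{n_1}\big). \tag{4.1}$$
The entries of $\mathcal B_j$ add up to $\bar\lambda b^j$. Its length $N_j$ satisfies $N_j=1+a^5N_{j-1}+a^4(N_{j-1}-1)$, so
$$N_j\le(b_0-1)^j. \tag{4.2}$$
The sequence $\lambda^{(1)},\lambda^{(2)},\dots$ is the concatenation of the *rounds*
$$\big(\mathcal B_0^{\,b_0^\nu},\ \mathcal B_1^{\,b_0^{\nu-1}},\ \dots,\ \mathcal B_\nu\big),\qquad\nu=0,1,2,\dots. \tag{4.3}$$

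Let $U_j$ be the map obtained by running Method 2.1 through $\mathcal B_j$. Let $V_j$ be the same map with the first step omitted. Thus $U_0=S$ and $U_jx=V_j(x-\sigma_jG(x))$. We call level $j$ *accurate* if, for all $x$,
$$\|U_jx-S^{b^j}x\|^2\le b^{2j}\big(E(x)-E(U_jx)\big), \tag{4.4}$$
$$E(U_jx)\le\tfrac12\big(E(x)+E(S^{\sigma_j}x)\big). \tag{4.5}$$
In that case $U_j$ does not increase $E$. Level $0$ is accurate. The next three lemmas show that every level is.

**Lemma 4.8.** *Suppose level $j$ is accurate. Let $N\ge a^5$, $t=Nb^j$, $X_i=U_j^iX_0$ and $\Delta=E(X_0)-E(X_N)$. For any $y$ and any $d\ge\|X_0-y\|+t\sqrt{\Delta/N}$,*
$$\|X_N-S^ty\|\le d,\qquad E(X_N)\le E(S^{\lceil t/8\rceil}y)+\frac{64c_2d^2}{t^2}+\frac{\Delta}{8a^2}.$$
*If $j=0$, both terms containing $\Delta$ may be omitted.*

*Proof.* For $j=0$, use nonexpansiveness and apply Lemma 3.7 to $S^{\lceil t/8\rceil}X_0$ and $S^{\lceil t/8\rceil}y$.

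In general, put $\tau=b^j$ and $\Delta(i,k)=E(X_i)-E(X_k)$. By (4.4), nonexpansiveness and the Cauchy–Schwarz inequality,
$$\|X_k-S^{(k-i)\tau}X_i\|^2\le\tau^2(k-i)\Delta(i,k)\qquad(i\le k). \tag{4.6}$$
Hence $\|X_i-S^{i\tau}y\|\le d$ for all $i\le N$.

Choose $m=2^J$ with $N/8<m\le N/4$. Put $s_l=2^l\tau$ for $0\le l\le J$, and $s_{-1}=\sigma_j$. For $i\in[m,2m)$, put $i_J=i$ and $i_{l-1}=i_l+2^l$. Lemma 3.7 for the pair $X_i$, $S^{i\tau}y$ gives
$$E(S^{s_J}X_{i_J})\le E(S^{\lceil t/8\rceil}y)+64c_2d^2/t^2.$$
For $0\le l\le J$, the same lemma for the pair $X_{i_{l-1}}$, $S^{s_l}X_{i_l}$, together with (4.6), gives
$$E(S^{s_{l-1}}X_{i_{l-1}})\le E(S^{s_l}X_{i_l})+\frac{c_2\tau^22^l}{s_{l-1}^2}\,\Delta(i_l,i_l+2^l).$$
Finally, $k=i_{-1}=i+2m-1$ is less than $N$, and (4.5) gives
$$E(X_N)\le E(X_{k+1})\le E(S^{s_{-1}}X_k)+\Delta(k,k+1).$$

Add these inequalities and average over the $m$ values of $i$. The average of $\Delta(i_l,i_l+2^l)$ is at most $2^l\Delta/m$. So the total coefficient of $\Delta$ is at most
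$$\frac{4c_2J+c_2(a+1)^2+1}m\le8c_2\,\frac{4\log_2N+(a+1)^2+1}N\le\frac{16c_2}{a^3}=\frac1{8a^2}.\qquad\square$$

**Lemma 4.9.** *Let $j\ge1$ and $\tau=b^j$, and suppose levels $0,\dots,j-1$ are accurate. For any $u,y$ and $\bar E\ge E(y)$, put*
$$\Gamma=\big(\bar E-E(V_ju)\big)^+,\qquad\bar d=2\|u-y\|+\tau\sqrt\Gamma/a.$$
*Then*
$$\|V_ju-S^{\tau-\sigma_j}y\|\le\bar d,\qquad E(V_ju)\le E(S^{\lceil\tau/16\rceil}y)+5a\,\bar d^{\,2}/\tau^2.$$

*Proof.* Let $Z_0=u$. For $0\le i<j$, put
$$Z_{i+1}=U_i^{n_{j-i}}Z_i,\qquad t_i=n_{j-i}b^i,\qquad\Delta_i=E(Z_i)-E(Z_{i+1})\ge0.$$
Then $Z_j=V_ju$ and $\sum_it_i=\tau-\sigma_j$. Also $t_i/t_{i-1}=a+2\le2a$ and $\tau/2\le t_{j-1}\le\tau$. Define
$$d=\|u-y\|+\sum_{i=1}^{j-1}t_i\sqrt{\Delta_i/n_{j-i}}.$$
Apply Lemma 4.8 to each stage, comparing with the $S$-orbit of $y$. This gives $\|Z_j-S^{\tau-\sigma_j}y\|\le d$ and
$$E(Z_{i+1})\le E(S^{\lceil t_i/8\rceil}y)+\frac{64c_2d^2}{t_i^2}+\frac{\Delta_i}{8a^2}, \tag{4.7}$$
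where the last term is absent for $i=0$.

We claim that, for $0\le i<j$,
$$E(Z_{i+1})\le E(S^{\lceil t_i/8\rceil}y)+\frac{a\,d^2}{t_i^2}+\frac\Gamma{a^2}. \tag{4.8}$$
For $i=0$ this follows from (4.7), because $64c_2=a/2$. Suppose it holds for $i-1$. Since $E(Z_{i+1})\ge E(Z_j)\ge\bar E-\Gamma$, we get
$$\Delta_i\le\frac{a\,d^2}{t_{i-1}^2}+2\Gamma\le\frac{4a^3d^2}{t_i^2}+2\Gamma. \tag{4.9}$$
Substituting this in (4.7) proves (4.8) for $i$.

Now insert (4.9) into the definition of $d$. As $\sum_{l\ge1}n_l^{-1/2}\le2a^{-5/2}$,
$$d\le\|u-y\|+4d/a+3a^{-5/2}\tau\sqrt\Gamma.$$
Thus $d\le\bar d$, which gives the first assertion. The second follows from (4.8) with $i=j-1$, because $\Gamma/a^2\le\bar d^{\,2}/\tau^2$. □

**Lemma 4.10.** *Every level is accurate.*

*Proof.* Suppose the levels below $j\ge1$ are accurate, and write $\tau=b^j$ and $\sigma=\sigma_j$. Given $x$, apply Lemma 4.9 with
$$u=x-\sigma G(x),\qquad y=S^\sigma x,\qquad\bar E=E(x).$$
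Then $\Gamma=(E(x)-E(U_jx))^+$. Put $\delta=E(x)-E(S^{c_1\sigma}x)$. By (3.6), $\|u-y\|\le2c_1\tau\sqrt\delta/a$, and hence
$$\bar d^{\,2}\le17c_1^2\tau^2(\delta+\Gamma)/a^2.$$
Since $\tau/16\ge c_1\sigma$ and $85c_1^2/a\le1/3$, Lemma 4.9 gives
$$E(U_jx)\le E(x)-\delta+\tfrac13(\delta+\Gamma).$$
If $E(U_jx)>E(x)$, then $\Gamma=0$, and this inequality is violated. So $\Gamma=E(x)-E(U_jx)$, and the inequality becomes $\delta\le2\Gamma$. This implies (4.5). It also gives $\bar d^{\,2}\le51c_1^2\tau^2\Gamma/a^2\le\tau^2\Gamma$, which implies (4.4). □

**Theorem 4.11.** *Let the HNCP be as in Section 2 and satisfy Assumption 2.2. Let $p=p(\theta)<1$ be as above. There is a constant $C$, depending only on $\theta$, such that the following hold for every $x^{(1)}\in\mathbb R^n$.*

*(I) If $\mu=1/\kappa>0$, then $F$ has a unique zero $x^*$, and Method 2.1 with the parameters (4.3) converges to it. For every $\epsilon\in(0,\frac12]$, there is $k\le C\kappa^p\log(1/\epsilon)$ such that*
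$$\|F(x^{(k+1)})\|\le\epsilon\|F(x^{(1)})\|,\qquad\|x^{(k+1)}-x^*\|\le\kappa\epsilon\|F(x^{(1)})\|.$$

*(II) If $\mu=0$ and $F(x^*)=0$, then for each $j\ge1$ the $k=N_j-1$ steps defining $V_j$ give*
$$\|F(x^{(k+1)})\|\le Ck^{-1/p}\|x^{(1)}-x^*\|.$$

*Proof.* **Case (I).** By (3.1) and (3.5), $\|Sx-Sy\|^2\le(1-\bar\lambda\mu)\|x-y\|^2$. So $S$ has a unique fixed point $x^*$, and $E(S^tx)\le e^{-\bar\lambda\mu t}E(x)$. Also, (3.1) gives $\|x-x^*\|\le\kappa\|F(x)\|$.

Let $j$ be the least integer with $b^j\ge(a+1)\kappa/\bar\lambda$. Then $\bar\lambda\mu\sigma_j\ge1$, and (4.5) gives
$$E(U_jx)\le\tfrac12(1+e^{-1})E(x)\le e^{-1/3}E(x).$$
No complete block increases $E$, and round $\nu\ge j$ contains $b_0^{\nu-j}$ copies of $\mathcal B_j$. At the end of that round, therefore,
$$\|F(x)\|\le\exp(-b_0^{\nu-j}/6)\,\|F(x^{(1)})\|. \tag{4.10}$$
By (4.2), rounds $0,\dots,\nu$ contain at most $2b_0^{\nu+1}$ steps. Take the least $\nu$ with $b_0^{\nu-j}\ge6\log(1/\epsilon)$. The number of steps is then at most $12b_0^{j+2}\log(1/\epsilon)$, and
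$$b_0^j=(b^j)^p\le\big(b(a+1)\kappa/\bar\lambda\big)^p.$$
This proves the bound on $k$.

It remains to control the iterates inside a block. The first step of $\mathcal B_i$ multiplies $\|F\|$ by at most $1+\sigma_i$, and the other steps form complete blocks of lower level. By induction, the amplification inside round $\nu+1$ is at most $\prod_{i\le\nu+1}(1+\sigma_i)=\exp(O(\nu^2))$. With (4.10), this shows that the whole sequence converges.

**Case (II).** Apply Lemma 4.9 with $u=x^{(1)}$, $y=x^*$ and $\bar E=0$. Then $\Gamma=0$ and $E(V_ju)\le20a\|u-x^*\|^2/b^{2j}$. By (4.2), $b^j\ge k^{1/p}$. □

**Remark 4.12.** We comment on the scope of Theorem 4.11.

- The iteration and its cost per step are those of [7]. By Remark 2.3, the theorem covers the Jacobi version of every problem in Case (I) of [7, Theorem 3.8], with an exponent depending on its angle. The parameters do not depend on $n$, $\kappa$ or $\epsilon$.
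- The HNCP entered only through Lemma 3.4. The theorem therefore holds for every map with $|T(x)-T(y)|\le K|x-y|$ for which $I-K$ satisfies Assumption 2.2.
- After Lemma 3.5, only (3.1) and (3.2) were used. Thus step sizes alone also accelerate the iteration $x\mapsto x-\lambda G(x)$ for cocoercive, strongly monotone, angle-bounded operators on a Hilbert space, with an exponent depending only on the angle bound.
- The constants were chosen to keep the proof short. Even for $\theta=0$, they give $1-p$ only of order $10^{-28}$, and $C$ is very large. Exact arithmetic is assumed.

## 5. Examples and lower bounds

The examples in this section are analytic. The first shows that the results for gradient descent do not apply directly, even when $\theta=0$.

**Example 5.13.** Let $P_1$ and $P_2$ be the adjacency matrices of the two perfect matchings of a cycle of length six. For $0<\rho<1$, take
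$$A=I-\tfrac\rho2(P_1+P_2),\qquad B=I-\tfrac\rho2P_1,\qquad\Omega=I,\qquad\phi=0.$$
Both are symmetric $M$-matrices, and Assumption 2.2 holds with $\theta=0$ and $\mu=1-\rho$. On an orthant with alternating signs, $(T')^2$ acts on the positive coordinates as $\frac{\rho^2}4(I+P_1P_2)$, where $P_1P_2$ is a cyclic permutation of order three. Thus $F'$ has nonreal eigenvalues, and $F$ is not a gradient for any inner product.

**Example 5.14.** Let $A$ be $h^2$ times the five-point upwind discretization of $-\Delta+\mathbf v\cdot\nabla+c$ on the unit square, with Dirichlet conditions. Here $c\ge0$ is constant, and $\mathbf v$ is any vector field with $8\sup|\mathbf v|^2\le16+c$. Let $B$, $\Omega$ and $\phi$ satisfy (2.1), with $D$ bounded as $h\to0$.

Write $A=A_0+A_1$, where $A_1$ is the convection part. Then $u^TA_0u\ge(16+c)h^2u^Tu$. Each grid edge occurs in at most two upwind differences, so
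$$|w^TA_1u|\le\tfrac12\sqrt{u^TA_0u\cdot w^TA_0w}.$$
Hence Assumption 2.2 holds with $W=I$, $\theta=\pi/4$ and $\kappa=O(h^{-2})$. A single parameter sequence gives $O(h^{-2p}\log(1/\epsilon))$ iterations on all meshes.

**Example 5.15.** Let $Y=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $A=B=I-(1-1/\kappa)Y$, with $\Omega=I$, $\phi=0$ and $q=0$. Here $\theta=0$. From $x^{(1)}=(1,1)^T$, step $k$ multiplies the residual by $1-\lambda^{(k)}/\kappa$. If $0<\lambda^{(k)}\le\Lambda\le\kappa/2$, then at least $\frac{\kappa}{2\Lambda}\log(1/\epsilon)$ steps are needed. So no rule confined to $(0,2)$, or to any other fixed bounded interval, improves the order.

Finally, we limit what any scalar rule can achieve, even one that knows the solution. The argument is the classical one for polynomial iterations [24], realized here with $H_+$-matrices.

**Proposition 5.16.** *Let $N\ge4$ be even, $\kappa\ge2$ and $k\ge1$. There are a problem (1.1), satisfying Assumption 2.2 with $\mu=1/\kappa$ and $\theta=\pi/2-\pi/N$, and an initial vector such that all real parameters $\lambda^{(1)},\dots,\lambda^{(k)}$ give*
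$$\|F(x^{(k+1)})\|\ge\exp\big(-C_N\,k\,\kappa^{-N/(N+2)}\big)\|F(x^{(1)})\|>0.$$
*Here $C_N$ depends only on $N$. For $N=4$, the problem can be chosen with $\theta=0$.*

*Proof.* Put $\rho=1-1/\kappa$, and let $\mathcal P$ be the convex hull of the $N$-th roots of unity. Take $\phi=0$, $q=0$, $\Omega=W=I$ and $A=B=I-J$, where $J$ has zero diagonal. Then $\mathcal A=I-|J|$. Moreover, $F(x^{(k+1)})=g(J)F(x^{(1)})$ for a real polynomial $g$ of degree at most $k$ with $g(1)=1$.

The Schwarz–Christoffel map $\Psi$ from $|w|>1$ onto the exterior of $\mathcal P$, with $\Psi(1)=1$, has derivative equal to a positive multiple of $(1-w^{-N})^{2/N}$. Thus $\Psi(1+s)=1/\rho$ for some $0<s\le C_N\kappa^{-N/(N+2)}$. The maximum principle for $g(\rho\Psi(w))/w^k$ gives $\max_{\rho\partial\mathcal P}|g|\ge e^{-sk}$.

Let $g_*$ minimize $\max_{\rho\partial\mathcal P}|g|^2$ among these polynomials. By the optimality condition for a maximum of convex functions, $g_*$ also minimizes $\sum_lm_l|g(\zeta_l)|^2$ for finitely many of its extremal points $\zeta_l$ and some weights $m_l\ge0$ with sum $1$. Hence every admissible $g$ satisfies
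$$\sum_lm_l|g(\zeta_l)|^2\ge e^{-2sk}. \tag{5.1}$$

Let $P$ be the cyclic shift of order $N$. Each $\zeta_l$ is an eigenvalue of a matrix of the form
$$J_l=\rho\,Y\otimes\big((1-\eta)P^i+\eta P^{i+1}\big),\qquad0\le\eta\le1.$$
This matrix is nonnegative and normal, with zero diagonal and spectrum in $\rho\mathcal P$. So $J=\bigoplus_lJ_l$ gives the stated $\mu$ and $\theta$. Choose a real unit vector $u_l$ in the sum of the eigenspaces of $J_l$ for $\zeta_l$ and $\bar\zeta_l$. Choose $x^{(1)}$ with $F(x^{(1)})=(\sqrt{m_l}\,u_l)_l$. Then $\|F(x^{(1)})\|=1$, and $\|F(x^{(k+1)})\|^2$ is the left side of (5.1).

For $N=4$, use instead
$$J_l=\rho\Big((1-\eta)\,Y\otimes I_2+\eta\,I_2\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}\Big).$$
This matrix is normal, with eigenvalues $\rho(\pm(1-\eta)\pm\mathrm i\eta)$. Since $|J_l|$ is symmetric with spectral radius $\rho$, we have $\theta=0$. □

Consequently, any exponent for which Theorem 4.11(I) holds is at least $2/3$, and it tends to $1$ as $\theta\to\pi/2$.

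## 6. Conclusions

When the angle of the comparison matrix stays below a fixed $\theta<\pi/2$, scalar relaxation lowers the exponent of $\kappa$ in the iteration count of the modulus-based Jacobi method for the HNCP. This holds globally and without an objective function. It requires unbounded parameters, and no exponent below $1$ is possible without a bound on the angle.

We have not determined the best exponent. For $\theta=0$ it lies in $[2/3,1)$. Finding a schedule with a gain of practical size remains open, as does the extension to Gauss–Seidel and SOR splittings.
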